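# Rare entanglement between two subsystems, large deviations of the partial transpose and a cascade of Schmidt ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two subsystems of dimensions $2\le N_1\le N_2$ of a real or complex random pure state typically have a positive partial transpose when the remaining dimension $N_3$ is a large enough multiple of $N=N_1N_2$. The exponential decay rate of the fraction of exceptions as $N_3\to\infty$ is derived explicitly, uniformly in $N_1$ and $N_2$. When $N_3/N$ has a finite limit above the threshold, this fraction is determined up to a power of $N$. When $N\to\infty$, $N_1$ is fixed or diverges, and $N/N_3\to c<\infty$, a full large deviation principle is proved for $N$ times the smallest eigenvalue of the partial transpose. If both subsystems grow, the rate function is evaluated. It is that of a shifted Gaussian ensemble down to $-1/3$, but grows only linearly in the far tail. Where the two rates differ and $c>0$, the eigenvector acquires a maximally entangled component of finite Schmidt rank. For $c=0$ the optimal rank changes infinitely often, and the transitions accumulate at $-1/3$.

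## I. Introduction

A random pure state of a large system is almost maximally entangled across any cut [1]. Two parts that do not make up the whole system behave differently. The rest acts as an environment, and a large environment leaves little entanglement between them. The subject of this paper is how often detectable entanglement survives nevertheless, and by what mechanism.

Let a unit vector be uniformly distributed in $\mathbb F^{N_1}\otimes\mathbb F^{N_2}\otimes\mathbb F^{N_3}$, where $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb F=\mathbb C$ ($\beta=2$). Throughout, $2\le N_1\le N_2$ and $N=N_1N_2$. Tracing out the third factor gives a state $\rho_{12}$, and transposing the second factor gives its partial transpose (PT) $\rho_{12}^{T_2}$, with smallest eigenvalue $\mu_{\min}$. If $\mu_{\min}<0$ the state is called NPT and is entangled [2]. Otherwise it is called PPT. The fraction of NPT states is written $f_{NPT}$, and the log-negativity is $E_{LN}=\log\|\rho_{12}^{T_2}\|_1$ [3].

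Bhosale, Tomsovic and Lakshminarayan [4] modelled $\rho_{12}^{T_2}$ by a shifted Gaussian matrix. Their model gives a semicircular density, a transition at $N_3=4N$, and a Tracy–Widom estimate of $f_{NPT}$ at the transition, supported by simulations. They proposed the large deviation problem of finding $f_{NPT}$ inside the PPT phase. That problem is solved here. As $N_3\to\infty$, uniformly in $N_1$ and $N_2$,

$$\log f_{NPT}=-\frac\beta2\int_0^1\left[\frac{N_3(1-\theta)}{1-\theta^2/N_1^2}-\frac{N_1N_2}{\theta}\right]_+d\theta+o(N_3).\tag{1}$$

The error is $O(\log N)$ when $N_3/N$ has a finite limit strictly inside the PPT phase. More generally, the whole large deviation function of $N\mu_{\min}$ is obtained when $N\to\infty$, $N_1$ is fixed or diverges, and $N/N_3$ has a finite limit. It shows how far into the tail the Gaussian model is correct and what replaces it.

Several rigorous results precede these. Aubrun [5] proved the semicircle law, the convergence of the extreme eigenvalues and an exponential bound on $f_{NPT}$ in the PPT phase for $N_1=N_2$. Banica and Nechita [6] found the limiting density for fixed $N_1$. Fukuda and Śniady [7] showed, for complex states with $\log N_2=o(N_1^{1/6})$, that $N\mu_{\min}$ lies a small distance $\epsilon$ below the edge with probability at most $e^{-c_1\epsilon^2N_3}$. These bounds are one-sided, their constants are unspecified, and sharp rates do not seem to have been known. For two qubits, closed formulas were inferred numerically by Slater and Dunkl [8]. A recent review is [9].

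The strategy of tilting in a random direction is due to Guionnet and Husson [10]. Two further ideas are taken from Cook, Ducatez and Guionnet [11], who found a localization transition for sub-Gaussian Wigner matrices. One is to restrict the tilt according to the eigenvector, which leads to an inf–sup formula. The other is to locate the correct tilt by continuity. Related methods treat variance profiles [12], and Kronecker matrices and polynomials in a fixed number of Gaussian matrices [13]. The latter are the closest to the case of fixed $N_1$. Here the number of blocks may grow, localization occurs in the Schmidt coefficients, and the variational problem can be solved for growing subsystems.

Section II collects the properties of the PT that are needed, including an extremal property of flat Schmidt spectra. Section III contains the large deviation principle, its explicit form and the NPT fraction. Section IV is a summary. The longer proofs are in three appendices.

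## II. Statistical properties of the transposed Wishart matrix

Put $b=\beta/2$ and $n=bN_3$. Limits are taken along sequences with

$$N_3\to\infty,\qquad N_1\to m\in\{2,3,\dots,\infty\},\qquad N/N_3\to c,\tag{2}$$

and $0<c<\infty$ unless stated otherwise. Thus $bN/n\to c$. Events are called *negligible* if $n^{-1}\log\mathbb P\to-\infty$.

Let $G$ be an $N\times N_3$ matrix with independent entries in $\mathbb F$ of density proportional to $e^{-b|z|^2}$. Put $W=GG^*/N_3$ and $Y=W^{T_2}$, with eigenvalues $y_1\le\dots\le y_N$. The state $\rho_{12}$ is distributed as $W/\mathrm{tr}\,W$ [14], so $f_{NPT}=\mathbb P(y_1<0)$.

Three standard facts are used freely.

- The PT preserves the Hilbert–Schmidt inner product.
- A Lipschitz function, applied to Hermitian matrices, is Lipschitz with the same constant in the Hilbert–Schmidt norm $\|\cdot\|_2$.
- The law of $W$ is invariant under local unitary (for $\beta=1$, orthogonal) matrices, and only scalars commute with all of these.

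### A. On the density of states

Define

$$\Lambda_r(\theta)=-\tfrac{r(r+1)}2\log\Big(1+\frac\theta r\Big)-\tfrac{r(r-1)}2\log\Big(1-\frac\theta r\Big),\qquad\Lambda_\infty(\theta)=-\theta+\frac{\theta^2}2,\tag{3}$$

$$K(\theta)=-\Lambda_m'(\theta)-\frac c\theta=\frac{1-\theta}{1-\theta^2/m^2}-\frac c\theta,\qquad0<\theta<m.\tag{4}$$

For $\beta=2$ and finite $m$, Theorems 1.2 and 3.1 of [6] state that the mean density of states of $Y$ converges in moments to a compactly supported law $\nu$ with $R$-transform $(1+cz)/(1-c^2z^2/m^2)$.

The same holds for $\beta=1$ and for $m=\infty$. Indeed, a Wick pairing with $\ell_i$ index loops in factor $i$ contributes

$$(N/N_3)^{k-\ell_3}N_1^{\ell_1+\ell_3-k-1}N_2^{\ell_2+\ell_3-k-1}$$

to $N^{-1}\mathbb E\,\mathrm{tr}\,Y^k$. By the usual count for Wishart moments, the last two exponents are nonpositive. The last one vanishes only for the planar pairings, which are the same for both $\beta$. Since $N_2\to\infty$, each limiting moment is a single polynomial in $c$ and $1/m$.

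The function $\theta^2\Lambda_m''(\theta)$ increases strictly from $0$ to $\infty$. Hence $K$ rises from $-\infty$ to a maximum $x_-=K(\theta_c)$ and then falls to $-\infty$. For $x\le x_-$, let $\theta_-(x)\le\theta_+(x)$ be the roots of $K=x$. The form of the $R$-transform means that

$$c\int\frac{d\nu(y)}{y-x}=\theta_-(x)\tag{5}$$

for very negative $x$. The right side is real analytic on $(-\infty,x_-)$ and singular at $x_-$. Therefore $x_-$ is the lower edge of $\nu$, and (5) holds for all $x<x_-$. From (4), $x_->0$ exactly when $1/c>2+2\sqrt{1-m^{-2}}$.

### B. Exponential moments after PT

Let $\psi\in\mathbb F^{N_1}\otimes\mathbb F^{N_2}$ be any vector, with squared Schmidt coefficients $t_1\ge t_2\ge\cdots$. The nonzero eigenvalues of $V_\psi=(\psi\psi^*)^{T_2}$ are those among $t_i$ and $\pm\sqrt{t_it_j}$, $i<j$ (see for instance [4]). Since $\langle\psi,Y\psi\rangle=\mathrm{tr}\,WV_\psi$, a Gaussian integral gives

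$$\mathbb E\,e^{-n\langle\psi,Y\psi\rangle}=\det(1+V_\psi)^{-n}=e^{nL(t)},\qquad L(t)=-\sum_i\log(1+t_i)-\sum_{i<j}\log(1-t_it_j),\tag{6}$$

provided that $t_it_j<1$ for all $i<j$. Otherwise the expectation is infinite and $L=+\infty$. The number $L(t)$ is also written $\Lambda(\psi)$. Under the law tilted by $e^{-n\langle\psi,Y\psi\rangle}$, the matrix $Y$ is distributed as

$$Y_\psi=\big[(1+V_\psi)^{-1/2}\,W\,(1+V_\psi)^{-1/2}\big]^{T_2}.\tag{7}$$

For a unit vector $v$ one has $\mathrm{tr}\,V_v=\mathrm{tr}\,V_v^2=1$, so $\mathbb E\,e^{\pm n\langle v,Yv\rangle/2}\le e^n$. The same is true of $W$. A $1/4$-net of the sphere then gives, in all dimensions,

$$\mathbb P(\|Y\|>M),\ \mathbb P(\|W\|>M)\ \le\ 2\cdot9^{2N}e^{n(1-M/4)}.\tag{8}$$

**Lemma 1.** *Let $\varphi$ be Lipschitz, let $X$ be deterministic with $\|X\|\le1$, and let $\eta>0$. The event $|\mathrm{tr}\,X\varphi(Y)-\mathrm{tr}\,X\int\varphi\,d\nu|>\eta N$ is negligible.*

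*Proof.* The truncation is as in [7]. On the convex set of $G$ with $\|W\|\le M$, the map $G\mapsto W$ has Lipschitz constant $2\sqrt{M/N_3}$. Thus $N^{-1}\mathrm{tr}\,X\varphi(Y)$ has Lipschitz constant $O(1/N)$ there. Compose it with the projection onto this set. For large $M$ this changes its mean by $o(1)$, by (8). The matrix $\mathbb E\varphi(Y)$ is a scalar tending to $\int\varphi\,d\nu$. Gaussian concentration now bounds the probability by $e^{-\epsilon N^2}+\mathbb P(\|W\|>M)$ for some $\epsilon>0$, and $M$ can be taken arbitrarily large. ∎

### C. Extremal Schmidt spectra

Let $\mathcal P_m$ be the set of probability sequences of length $m$. For $\lambda\in\mathcal P_m$ and $y\le1$, put

$$h_\lambda(y)=\sup_{s\ge0}\,[-sy-L(s\lambda)].$$

If $\lambda$ is uniform on $r$ entries, then $L(s\lambda)=\Lambda_r(s)$, and $h_\lambda$ is written $h_r$. For $r\ge2$ the supremum is attained at the root $s_r(y)\in[0,r)$ of $s=1-y+ys^2/r^2$, and

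$$h_r(y)=-ys_r(y)-\Lambda_r(s_r(y))=\int_y^1s_r(z)\,dz.\tag{9}$$

As $r\to\infty$, $s_r(y)\to1-y$ locally uniformly, so $h_r\to h_\infty=(1-y)^2/2$. The minimum $h^{(m)}=\min_{2\le r\le m}h_r$, in which $r=\infty$ is allowed when $m=\infty$, is therefore attained, continuous and strictly decreasing.

**Lemma 2.** *Let $\lambda\in\mathcal P_m$.*

*(i) If $0\le s\le1$, then $L(s\lambda)\le\Lambda_m(s)$.*

*(ii) If $y<1$, then $h_\lambda(y)\ge h^{(m)}(y)$. Equality requires $\lambda$ to be uniform on a finite number $r\ge2$ of entries.*

*Proof.* If $t_i$ and $t_j$ are positive and distinct, then $\sigma=t_i+t_j$ and $p=t_it_j$ are local coordinates. With the other entries fixed,

$$-L=\log(1+\sigma+p)+\log(1-p)+\sum_{k\ne i,j}\log(1-\sigma t_k+pt_k^2)+\text{const}.\tag{10}$$

This has a negative definite Hessian in $(\sigma,p)$.

(i) Let $m$ be finite. By strict convexity in $p$, a maximizer of $L$ on the simplex $\sum t_i=s$ cannot have two distinct positive entries. The maximum is thus $\Lambda_r(s)$ for some $r\le m$. By the expression for the derivative in (4), this increases with $r$ when $s\le1$. Truncation gives the case $m=\infty$.

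(ii) Since $\Lambda_1<\Lambda_2$ on $(0,2)$, one has $h_1>h_2$. Assume therefore that $\lambda$ has at least two positive entries, and put $E(t)=-y\sum t_i-L(t)$. The function $s\mapsto E(s\lambda)$ has slope $1-y>0$ at zero and negative second derivative. It tends to $-\infty$ at the end of its domain. It therefore has a nondegenerate interior maximum, at a point $t^*$.

Suppose that $\lambda$ minimizes $h_\lambda(y)$ on $\mathcal P_m$ and has positive entries $\lambda_i\ne\lambda_j$. Consider the cone, of dimension two or three, in which $t_i$ and $t_j$ vary freely and the other entries are scaled together. By the implicit function theorem, the maximizers along rays form a smooth hypersurface through $t^*$, transverse to the rays. On this hypersurface $E$ is minimal at $t^*$. So $t^*$ is a critical point of $E$ in the cone, and the Hessian there is nonnegative on a hyperplane.

At a critical point the signature does not depend on coordinates. By (10), the Hessian is thus negative definite on the $(t_i,t_j)$ plane. A plane meets every hyperplane nontrivially, which is a contradiction. Minimizers are therefore uniform on their support.

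For finite $m$ a minimizer exists by lower semicontinuity, and the claim follows. For $m=\infty$, use normalized truncations of $\lambda$. The corresponding concave functions of $s$ converge pointwise to one with a strict interior maximum, so their maxima converge. This gives the inequality. Equality would make $\lambda$ a minimizer, and hence uniform. ∎

The equation for $s_r$ gives $s_r(z)>1-z$ for $0<z<1$, and $1<s_r(z)<1-z$ for $z<0$. Hence, for finite $r\ge2$ and $y<1$,

$$r^2[h_r(y)-h_\infty(y)]=\int_y^1z\,s_r(z)^2dz>\int_y^1z(1-z)^2dz=\frac{(1-y)^3(1+3y)}{12}.\tag{11}$$

The left side tends to the right side as $r\to\infty$. Thus some finite rank has $h_r(y)<h_\infty(y)$ exactly when $y<-1/3$.

## III. Extreme value statistics and rare entanglement

### A. Large deviations of the smallest eigenvalue

A *shape* is a pair $\mathbf s=(\theta;t)$, where $t$ is a nonincreasing nonnegative sequence of length $m$. It is required that $\sum t_i=\theta$ if $m<\infty$, and that $\sum t_i\le\theta$ if $m=\infty$. The shape of a vector $\psi$ consists of $|\psi|^2$ and its squared Schmidt coefficients. Shapes are added and scaled entrywise, and their distance is $|\theta-\theta'|+\sup_i|t_i-t_i'|$.

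The set $\mathcal K$ of shapes with $\theta=1$ is compact, because $t_i\le1/i$. The *flat* shape $\mathbf f\in\mathcal K$ has all $t_i=1/m$, which means $t=0$ when $m=\infty$. Define

$$w(\mathbf s)=m(t_1\cdots t_m)^{1/m}\quad(m<\infty),\qquad w(\mathbf s)=\theta-\sum_it_i\quad(m=\infty),\tag{12}$$

$$\Lambda(\mathbf s)=-\theta+\frac{\theta^2}2-\sum_i\Big[\log(1+t_i)-t_i+\frac{t_i^2}2\Big]-\sum_{i<j}\big[\log(1-t_it_j)+t_it_j\big],\tag{13}$$

with $\Lambda=+\infty$ if $t_1t_2\ge1$. For the shape of a vector this is $\Lambda(\psi)$. The summands are $O(t_i^3)$ and $O(t_i^2t_j^2)$, so $\Lambda$ is continuous where it is finite. It diverges as $t_1t_2\uparrow1$.

For $x\le x_-$, $\kappa\in\mathcal K$ and $\xi\ge0$, write $\theta_\pm=\theta_\pm(x)$ and put

$$A_x(\mathbf s)=x\theta+\Lambda(\mathbf s)+c\log\frac{e\,w(\mathbf s)}c,\qquad F_x(\kappa,\xi)=A_x(\theta_-\mathbf f)-A_x(\theta_-\mathbf f+\xi\kappa).\tag{14}$$

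**Theorem 1.** *Assume (2) with $0<c<\infty$. Then $N\mu_{\min}$ satisfies a large deviation principle with speed $n=\beta N_3/2$ and a good rate function $R$. One has $R=\infty$ on $(x_-,\infty)$, $R(x_-)=0$, and*

$$R(x)=\inf_{\kappa\in\mathcal K}\ \sup_{\xi\ge0}F_x(\kappa,\xi)\in(0,\infty),\qquad x<x_-.\tag{15}$$

*Let $x<x_-$, and let $O\subset\mathcal K$ be open and contain all minimizers in (15). For all small $\delta>0$, conditionally on $|N\mu_{\min}-x|<\delta$, the shape of the lowest eigenvector lies in $O$ with probability tending to one.*

The proof is in Appendix A.

### B. The rate function and the limits of the Gaussian model

Since $\frac d{d\theta}A_x(\theta\mathbf f)=x-K(\theta)$, one has $F_x(\mathbf f,\xi)=U(\theta_-+\xi)$, where $U$ is the first of the following functions:

$$U(\theta)=\int_{\theta_-}^\theta[K(\tau)-x]\,d\tau,\qquad I_{\rm flat}(x)=U(\theta_+),\qquad I_r(x)=\min_{\theta_-\le w\le\theta_+}[U(w)+h_r(x+w)].\tag{16}$$

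The last is used only for $m=\infty$. In that case $\theta_-+\theta_+=1-x$ and $\theta_-\theta_+=c$, and

$$I_{\rm flat}(x)=\int_x^{1-2\sqrt c}\sqrt{(1-y)^2-4c}\,dy.$$

This is the rate of the shifted Gaussian ensemble [15], that is, of the model of [4]. For $c=0$ it equals $h_\infty(x)$.

**Theorem 2.** *Assume (2).*

*(a) If $0<c<\infty$, $x\le x_-$ and $\theta_+(x)\le1$, then $R(x)=I_{\rm flat}(x)$.*

*(b) If $0<c<\infty$ and $m=\infty$, then for all $x<x_-$*

$$R(x)=\min\Big\{I_{\rm flat}(x),\ \inf_{2\le r<\infty}I_r(x)\Big\}.$$

*If $R(x)<I_{\rm flat}(x)$, every minimizer in (15) has exactly $r$ nonzero entries $t_i$, all equal, for some finite $r\ge2$ with $I_r(x)=R(x)$.*

*(c) If $c=0$ and $N\to\infty$, then $N\mu_{\min}$ satisfies a large deviation principle with speed $n$, with rate $R=h^{(m)}$ on $(-\infty,1]$ and $R=\infty$ elsewhere.*

For (a), note that $w(\mathbf s)\le\theta$ always, while Lemma 2(i) gives $\Lambda(\mathbf s)\le\Lambda_m(\theta)$ for $\theta\le1$. Thus, for every $\kappa$,

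$$F_x(\kappa,\xi)\ge U(\theta_-+\xi)\qquad\text{if }\theta_-+\xi\le1.\tag{17}$$

The choice $\xi=\theta_+-\theta_-$ gives $R\ge I_{\rm flat}$, and the choice $\kappa=\mathbf f$ gives the reverse inequality. Parts (b) and (c) are proved in Appendix B.

**Corollary.** *Let $m=\infty$ and $0\le c<\infty$.*

*(i) The Gaussian rate is exact for $-1/3\le x\le1-2\sqrt c$. For each $x<-1/3$, one has $R(x)<I_{\rm flat}(x)$ if $c$ is small enough.*

*(ii) As $x\to-\infty$, $R(x)\sim2|x|$, whereas $I_{\rm flat}(x)\sim x^2/2$.*

*(iii) For $c=0$, the function $R$ has infinitely many corners, accumulating at $-1/3$ from below. The optimal rank diverges as $x\uparrow-1/3$ and equals $2$ for all sufficiently negative $x$.*

*Proof.* For $c>0$ the function $U(w)+h_\infty(x+w)$ has derivative $-c/w<0$. With (11), this gives

$$U(w)+h_r(x+w)>I_{\rm flat}(x)\qquad\text{if }w\in[\theta_-,\theta_+]\text{ and }x+w\ge-1/3.\tag{18}$$

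This proves the first part of (i) for $c>0$, and (11) proves it for $c=0$. The second part follows from (11), since $I_r(x)\le h_r(x)$ and $I_{\rm flat}\to h_\infty$ as $c\to0$.

For (ii), $R(x)\le h_2(x)\le2|x|+O(1)$. If $c>0$, fix $\xi<2$. Then $t_1t_2\le\xi^2/4<1$ and $\theta_-\sim c/|x|$, so $F_x(\kappa,\xi)\ge\xi|x|-O(\log|x|)$ uniformly in $\kappa$. The case $c=0$ follows from (iii).

For (iii), (11) shows that below $-1/3$ only finitely many finite ranks compete locally. It also shows that no fixed rank is optimal near $-1/3$. For $x<0$ the slope $s_r(x)$ increases strictly with $r$, so each change of rank is a corner. Finally, for $r\ge3$, $s_r-s_2\ge s_3-s_2\to1$ as $x\to-\infty$. Rank two therefore wins eventually. ∎

### C. The fraction of NPT states

Define

$$\mathcal E(m,c)=\int_0^1\Big[\frac{1-\theta}{1-\theta^2/m^2}-\frac c\theta\Big]_+d\theta.\tag{19}$$

**Theorem 3.** *(a) As $N_3\to\infty$,*

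$$\sup_{2\le N_1\le N_2}\big|n^{-1}\log f_{NPT}+\mathcal E(N_1,N/N_3)\big|\to0.$$

*(b) Assume (2) with $2+2\sqrt{1-m^{-2}}<1/c<\infty$. Then both $\log f_{NPT}$ and $\log\mathbb E\,E_{LN}$ equal*

$$-n\,\mathcal E(N_1,N/N_3)+O(\log N).$$

*Proof of (a).* By dominated convergence, $\mathcal E$ is continuous in $(1/m,c)\in[0,\frac12]\times[0,\infty]$. It therefore suffices to treat sequences (2) with $c\in[0,\infty]$.

Let $0<c<\infty$. If $x_-<0$, then $f_{NPT}\to1$ and $\mathcal E=0$. If $x_-\ge0$, then $\theta_+(0)<1$, because $K<0$ on $[1,m)$. Theorem 2(a) then gives $R(x)\to\mathcal E(m,c)$ as $x\uparrow0$. Moreover (17), with $\xi=\theta_+(0)-\theta_-(x)$, gives $R(x)\ge\mathcal E(m,c)$ for all $x\le0$. Theorem 1 yields the claim.

If $c=0$, use Eq. (B2) at $x=0$, which does not require $N\to\infty$. Here $h_r(0)=-\Lambda_r(1)=\mathcal E(r,0)$, which decreases with $r$.

If $c=\infty$, then $\mathcal E=0$. Lowering $N_1$ or $N_2$ replaces $Y$ by a principal submatrix and cannot increase $f_{NPT}$. Lower the larger dimension, one unit at a time, until $N/N_3\in[1,2]$. For such ratios $K<0$ everywhere, so $f_{NPT}\to1$. ∎

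Part (b) is proved in Appendix C.

For two qubits, (a) gives $f_{NPT}=(16/27)^{\beta N_3/2+o(N_3)}$. For large subsystems and $0<c<1/4$,

$$\mathcal E(\infty,c)=\frac{\sqrt{1-4c}}2-c\log\frac{1+\sqrt{1-4c}}{1-\sqrt{1-4c}}.$$

In this regime, replacing $N_1$ by $\infty$ changes $n\mathcal E$ by an amount of order $N_2/N_1$. By (b), the Gaussian exponent therefore gives $f_{NPT}$ within powers of $N$ if and only if $N_2/N_1=O(\log N)$.

## IV. Summary and conclusions

The exponential order of the NPT fraction has been found for arbitrary subsystem dimensions as $N_3\to\infty$. For a finite limiting ratio $N_3/N$ inside the PPT phase, it has been found up to polynomial factors. For growing subsystems with $N/N_3$ converging to a finite limit, the shifted Gaussian model of [4] gives the correct large deviations of $N\mu_{\min}$ down to $-1/3$. This is the best constant valid for all ratios. Sufficiently far in the tail, a maximally entangled component of finite Schmidt rank produces a negative eigenvalue at lower cost.

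Some questions are not settled here. The prefactor of $f_{NPT}$ is not determined, and neither is the crossover to the critical window. For fixed $N_1$ and $c>0$, the finite-dimensional problem (15) has been evaluated only when $\theta_+(x)\le1$.

## Appendix A: Proof of the large deviation principle

Normalize Lebesgue measure on $\mathbb F^N$ by $\int e^{-n|\psi|^2}d\psi=1$. For $x'<y_1$,

$$\int e^{-n\langle\psi,(Y-x')\psi\rangle}d\psi=\det(Y-x')^{-b}.\tag{A1}$$

For $x<x_-$, put $B(x)=-c\int\log(y-x)\,d\nu(y)$. Then

$$B(x)=A_x(\theta_-(x)\mathbf f).\tag{A2}$$

Indeed, both sides have derivative $\theta_-(x)$ by (5), and both equal $-c\log|x|+o(1)$ as $x\to-\infty$.

### 1. Volumes

Let $w(\mathbf s)>0$, and let $S_\epsilon$ be the set of vectors whose shape is within $\epsilon$ of $\mathbf s$. Then

$$\lim_{\epsilon\to0}\limsup\frac1n\log\int_{S_\epsilon}d\psi\le c\log\frac{e\,w(\mathbf s)}c.\tag{A3}$$

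The ball $|\psi|^2\le\theta$ has volume $(n\theta)^{bN}/\Gamma(bN+1)=(e\theta/c)^{cn}e^{o(n)}$. It remains to bound the fraction of admissible directions by $(w/\theta)^{cn}$, to exponential order as $\epsilon\to0$.

For finite $m$, the squared Schmidt coefficients of a uniform unit vector have density proportional to $\prod_i\lambda_i^{b(N_2-m+1)-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta$ on a fixed simplex [14]. Laplace's method gives the order $\prod_i(mt_i/\theta)^{bN_2}=(w/\theta)^{bN}$.

For $m=\infty$, fix $r$. A unit vector with $\lambda_1+\dots+\lambda_r\ge q$ has overlap at least $\sqrt q$ with some unit vector of Schmidt rank at most $r$. Such vectors have an $\eta$-net of size $e^{O(N_1+N_2)}=e^{o(n)}$. The squared overlap with a fixed vector has the Beta$(b,b(N-1))$ law. The fraction is thus at most $(1-q+2\eta)^{cn}e^{o(n)}$. Take $q=(t_1+\dots+t_r)/\theta-O(r\epsilon)$, let $\eta,\epsilon\to0$, and then let $r\to\infty$.

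### 2. The upper bound

Fix $x<x_-$, $\kappa$ and $\xi$ such that $\mathbf s=\theta_-\mathbf f+\xi\kappa$ has finite $\Lambda$, and fix a small $\epsilon$. Let $u$ be the lowest unit eigenvector of $Y$. Let $\Omega_\delta$ be the event that $|y_1-x|<\delta$ and that the shape of $u$ is within $\delta$ of $\kappa$. Put $x'=x-2\delta$. On $\Omega_\delta$ one has $Y-x'\ge\delta$.

Apply Lemma 1 to the logarithm and the reciprocal of $\max(y-x',\delta)$. After removing a negligible event from $\Omega_\delta$, the following hold:

- $\det(Y-x')^{-b}\ge e^{n[B(x')-\delta]}$;
- the matrix $\Sigma=N_3^{-1}(Y-x')^{-1}$ has trace within $\delta$ of $\theta_-(x')$;
- for finite $m$, its partial trace over the second factor is within $\delta$ of the scalar $\theta_-(x')/m$.

Given such a $Y$, let $\gamma$ be a centred Gaussian vector with covariance $\Sigma\le(\delta N_3)^{-1}$, and view vectors as $N_1\times N_2$ matrices. By Chebyshev's inequality, $|\gamma|^2-\mathrm{tr}\,\Sigma$ and $\langle u,\gamma\rangle$ tend to zero in probability. For finite $m$, so do the $m\times m$ matrices $\gamma\gamma^*-\mathrm{tr}_2\Sigma$ and $\gamma u^*$. For $m=\infty$, a net of product vectors shows that the operator norm of $\gamma$ is $O(\sqrt{N_2/(\delta N_3)})=o(1)$ with probability tending to one.

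These estimates are uniform in $Y$. For small $\delta$ and large $n$, it follows that with probability at least $1/2$ both $\gamma+\sqrt\xi u\in S_\epsilon$ and $2\sqrt\xi|\langle u,\gamma\rangle|\le1$. Substituting $\psi=\gamma+\sqrt\xi u$ and using $y_1-x'\le3\delta$ gives

$$\int_{S_\epsilon}e^{-n\langle\psi,(Y-x')\psi\rangle}d\psi\ge\tfrac12\,e^{n[B(x')-\delta-3\delta(\xi+1)]}.$$

By (6), the mean of the left side is $\int_{S_\epsilon}e^{n[x'|\psi|^2+\Lambda(\psi)]}d\psi$. Markov's inequality, (A2), (A3) and the continuity of $\Lambda$ now give

$$\lim_{\delta\to0}\limsup\frac1n\log\mathbb P(\Omega_\delta)\le-F_x(\kappa,\xi).\tag{A4}$$

Optimize over $\xi$ and cover $\mathcal K$ by finitely many balls. This bounds the probability of $|y_1-x|<\delta$, as $\delta\to0$, with the rate (15).

### 3. Positivity

For every $\kappa$, one has $F_x(\kappa,\xi)>0$ for small $\xi>0$. If $\kappa=\mathbf f$, this follows from (16).

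If $m=\infty$ and $\kappa=(1;k\lambda)$ with $0<k\le1$ and $\lambda\in\mathcal P_\infty$, then (13) gives

$$F_x(\kappa,\xi)=U(w)-s(x+w)-L(s\lambda),\qquad s=k\xi,\quad w=\theta_-+(1-k)\xi.\tag{A5}$$

The slope at $\xi=0$ is $k(1-x-\theta_-)=k\theta_+>0$.

If $m<\infty$, then $A_x$ is a smooth symmetric function of $t$ with a critical point at $\theta_-\mathbf f$. Its Hessian there has equal diagonal entries and equal positive off-diagonal entries $(1-t_1t_2)^{-2}$. The largest eigenvalue therefore belongs to the flat direction, in which the second derivative is $-K'(\theta_-)<0$. The Hessian is negative definite, as required.

By (A4), compactness and (8), $\mathbb P(y_1\le x)$ is exponentially small in $n$ for each $x<x_-$. By Lemma 1, the event $y_1\ge x$ is negligible for each $x>x_-$. In particular, $y_1\to x_-$ in probability.

### 4. Tilted ensembles

Let $\mathcal A$ be a set of Hermitian matrices on which $y_1>x'$ and $\det(Y-x')^{-b}\le D$. Equations (A1), (6) and (7) give

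$$D\,\mathbb P(Y\in\mathcal A)\ge\int_{\Lambda(\psi)<\infty}e^{n[x'|\psi|^2+\Lambda(\psi)]}\,\mathbb P(Y_\psi\in\mathcal A)\,d\psi.\tag{A6}$$

Let $g$ be a Gaussian $N_1\times N_2$ matrix, independent of $W$, with independent centred entries of variance $1/N$. For a shape with finite $\Lambda$, put

$$\psi_{\mathbf s}=\mathrm{diag}(\sqrt{mt_i})\,g\quad(m<\infty),\qquad\psi_{\mathbf s}=\sum_{i\le N_1}\sqrt{t_i}\,e_i\otimes e_i+\sqrt{w(\mathbf s)}\,g\quad(m=\infty),$$

and write $Y_{\mathbf s}=Y_{\psi_{\mathbf s}}$.

Consider a bounded segment $\mathbf s(\tau)$ of the form $\tau\mathbf f$ or $\theta_-\mathbf f+\tau\kappa$, closed and with $\Lambda$ finite on it. The shape of $\psi_{\mathbf s}$ converges in probability to $\mathbf s$, uniformly on the segment. For finite $m$ this is because $m\,gg^*\to1$. For $m=\infty$ it is because $|g|\to1$, while the operator norm of $g$ and its overlap with any deterministic unit vector tend to zero.

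So, with probability tending to one, $1+V_{\psi_{\mathbf s}}$ is bounded below by a positive constant and $\|W\|$ is bounded. As $\|V_\psi-V_{\psi'}\|_2\le(|\psi|+|\psi'|)|\psi-\psi'|$, Eq. (7) then gives

$$\|Y_{\mathbf s(\tau)}-Y\|_2\le C,\qquad\|Y_{\mathbf s(\tau)}-Y_{\mathbf s(\tau')}\|_2\le C|\tau-\tau'|^{1/2}.\tag{A7}$$

By the first bound, $N^{-1}\mathrm{tr}\,\varphi(Y_{\mathbf s})\to\int\varphi\,d\nu$ in probability for Lipschitz $\varphi$.

If $w=w(\mathbf s)>0$, the density of $\psi_{\mathbf s}$ is $(bN/nw)^{bN}e^{-bN|g|^2}$, which is typically $(ew/c)^{-cn}e^{o(n)}$. Rewrite (A6) as an expectation over $\psi_{\mathbf s}$, restricted to its typical values. For $x'<x_-$, an interval $J\subset[x'+\delta,\infty)$ and any $\delta,\eta>0$, one obtains for large $n$

$$\mathbb P(y_1\in J)\ge e^{-n[B(x')-A_{x'}(\mathbf s)+\eta]}\big\{\mathbb P(y_1(Y_{\mathbf s})\in J)-o(1)\big\}.\tag{A8}$$

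The second bound in (A7) gives a *crossing property*. For $J=(x-\delta,x+\delta)$ there is a finite grid on the segment, independent of the dimensions, such that the following holds with probability tending to one. If $y_1(Y_{\mathbf s})$ is above $J$ at one end and below $J$ at the other, then it lies in $J$ at some grid point.

A first consequence is that weak flat tilts create no outlier:

$$\mathbb P\big(y_1(Y_{\theta\mathbf f})<x_--\epsilon\big)\to0\qquad(0<\theta<\theta_c,\ \epsilon>0).\tag{A9}$$

To see this, take $J$ with closure in $(\max\{K(\theta),x_--\epsilon\},x_-)$. At a grid point $\tau\in(0,\theta]$, apply (A8) with $x'=K(\tau)$. Then $B(x')=A_{x'}(\tau\mathbf f)$ by (A2), whereas $\mathbb P(y_1\in J)$ is exponentially small. Hence $\mathbb P(y_1(Y_{\tau\mathbf f})\in J)\to0$. At $\tau=0$ the eigenvalue is above $J$ with probability tending to one, and the crossing property gives (A9).

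### 5. The lower bound

Fix $x<x_-$ and $\kappa$ with $\sup_\xi F_x(\kappa,\xi)<\infty$. There is a $T>0$ with $-\infty<F_x(\kappa,T)<0$. Indeed, if $t_1t_2$ reaches $1$ along the ray, then $F_x\to-\infty$ there. Otherwise $m=\infty$ and $\kappa=(1;k,0,0,\dots)$, so that $F_x=U(w)-s(x+w)+\log(1+s)$. This tends to $-\infty$ if $k<1$. If $k=1$ it tends to $\pm\infty$, and $+\infty$ has been excluded.

Put $\mathbf s(\xi)=\theta_-\mathbf f+\xi\kappa$ and $x'=x-2\delta$, with $\delta$ small. Since $B$ increases,

$$B(x')-A_{x'}(\mathbf s(\xi))\le F_x(\kappa,\xi)+2\delta(\theta_-+T),\qquad0\le\xi\le T.$$

At $\xi=T$ this is negative. Probabilities are at most one, so (A8) with $J=[x-\delta,\infty)$ forces $y_1(Y_{\mathbf s(T)})<x-\delta$ with probability tending to one. At $\xi=0$, (A9) places the eigenvalue above $x+\delta$.

By the crossing property, for each large $n$ there is a grid point at which $|y_1(Y_{\mathbf s})-x|<\delta$ has probability at least a fixed positive constant. Applying (A8) there gives

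$$\liminf\frac1n\log\mathbb P(|y_1-x|<\delta)\ge-\sup_\xi F_x(\kappa,\xi)-2\delta(\theta_-+T).$$

Let $\delta\to0$ and optimize over $\kappa$.

The local upper and lower bounds now agree at every $x$. Together with the exponential tightness (8), this gives the large deviation principle for $y_1$ with a good rate function [16, Theorem 4.1.11 and Lemma 1.2.18]. The rate is finite below $x_-$ because $R\le I_{\rm flat}$.

The quantity $\mathrm{tr}\,W/N$ is an average of $NN_3$ independent squared Gaussian moduli. Its deviations from $1$ are thus negligible when $N\to\infty$. With (8), this makes $N\mu_{\min}$ and $y_1$ exponentially equivalent, so they obey the same principle [16, Theorem 4.2.13].

Finally, apply (A4) to a finite cover of the compact set $\mathcal K\setminus O$. The resulting rate is strictly larger than $R(x)$, which proves the statement about the eigenvector. ∎

## Appendix B: An evaluation of the rate function

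### 1. Theorem 2(b)

The flat shape contributes $I_{\rm flat}$. For any other $\kappa=(1;k\lambda)$, use (A5). If $k=1$, then $\sup_\xi F_x=h_\lambda(x+\theta_-)$.

If $k<1$, consider $d(\xi)=-(x+w)-\frac{\partial}{\partial s}L(s\lambda)$, for which $d(0)=\theta_+>0$. Increase $\xi$ until $d=0$ or $w=\theta_+$. This happens while $L$ is finite, because its derivative diverges at any finite end of its domain.

- If $w=\theta_+$ is reached with $d\ge0$, strict concavity in $s$ gives $-s(x+w)-L(s\lambda)>0$. Then $F_x>I_{\rm flat}$.
- If $d=0$ is reached, then $F_x=U(w)+h_\lambda(x+w)$ with $w\in[\theta_-,\theta_+]$.

Since $x+w\le1-\theta_-<1$, Lemma 2(ii) applies and gives $R\ge\min\{I_{\rm flat},\inf_rI_r\}$.

Conversely, suppose that $I_r<I_{\rm flat}$, and let $w_*$ attain the minimum in (16). It is not $\theta_+$, where the value is at least $I_{\rm flat}$. It is not $\theta_-$, where the derivative is $-s_r<0$. Hence $U'(w_*)=s_*$, where $s_*=s_r(x+w_*)$. By (18), $x+w_*<-1/3$, so $s_*>1$.

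Take $\lambda$ uniform on $r$ entries, $\xi_*=s_*+w_*-\theta_-$ and $k=s_*/\xi_*$. Then $\xi_*$ is a critical point of $F_x(\kappa,\cdot)$, with value $I_r$. Differentiating (A5) and using $c=\theta_-\theta_+$ gives

$$\frac1\xi\frac{\partial F_x}{\partial\xi}=\frac{k\theta_+}\xi+\frac{(1-k)^2\theta_+}{\theta_-+(1-k)\xi}-1-k^2q(k\xi),\qquad q(s)=\frac{s(s-1)}{r^2-s^2}.$$

The first two terms decrease. The function $q$ is nonpositive on $[0,1]$, and positive and increasing on $(1,r)$. As $k\xi_*>1$, the derivative is positive before $\xi_*$ and negative after it. So $\sup_\xi F_x=I_r$, and the formula for $R$ follows.

If $R<I_{\rm flat}$, the first part of the argument shows that a minimizer satisfies, for some $w$,

$$R\ge U(w)+h_\lambda(x+w)\ge U(w)+h^{(\infty)}(x+w)\ge R.$$

The equality case of Lemma 2(ii) makes $\lambda$ uniform on $r$ entries, and then $I_r=R$. ∎

### 2. Theorem 2(c)

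Let $c=0$ and $x<1$. For a unit vector $v$ and $y<1$, Eq. (6) and Lemma 2(ii) give $\mathbb P(\langle v,Yv\rangle\le y)\le e^{-nh^{(m)}(y)}$. An $\eta$-net, with $\eta$ small, then yields

$$\mathbb P(y_1\le x)\le\mathbb P(\|Y\|>M)+(3/\eta)^{2N}e^{-nh^{(m)}(x+2M\eta)}.\tag{B1}$$

Here $N=o(n)$. Let $n\to\infty$, then $\eta\to0$, and then $M\to\infty$ using (8).

For the lower bound, let $v$ be maximally entangled of finite rank $r\le m$. Then $\langle v,Yv\rangle$ is an average of $N_3$ independent variables whose common law does not depend on the dimensions. Cramér's theorem gives $\mathbb P(y_1<x)\ge e^{-n[h_r(x)+o(1)]}$. Therefore

$$\frac1n\log\mathbb P(y_1<x)\to-h^{(m)}(x),\qquad x<1.\tag{B2}$$

If $N\to\infty$, the same limit holds for $N\mu_{\min}$, which never exceeds $1$. The function $h^{(m)}$ is continuous and decreases strictly from $\infty$ to $0$ on $(-\infty,1]$. Differences of these tail probabilities therefore give the large deviation principle. ∎

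## Appendix C: The NPT fraction up to polynomial factors

Under the hypothesis of Theorem 3(b), $x_->0$. Constants $C$ may change from line to line but do not depend on $n$. Put $\hat c=N/N_3$ and

$$a(\theta)=\Lambda_{N_1}(\theta)+\hat c\log(e\theta/\hat c).$$

For large $n$, this function has a local maximum $\hat\theta_-$ and a local minimum $\hat\theta_+$, and no other critical point. They converge to $\theta_\mp(0)$ respectively, where $\theta_-(0)<\theta_c<\theta_+(0)<1$. Also $\mathcal E(N_1,\hat c)=a(\hat\theta_-)-a(\hat\theta_+)$.

In polar coordinates $\psi=\sqrt\theta\,v$, with $dv$ the uniform probability measure, Stirling's formula gives

$$d\psi\asymp\sqrt n\,(e\theta/\hat c)^{n\hat c}\,\theta^{-1}d\theta\,dv.\tag{C1}$$

Let $\eta=x_-/2$. Choose a smooth nondecreasing function $\chi(y)\ge y$ that equals $y$ for $y\ge\eta$ and is a positive constant for $y\le0$. Put $\varphi=\log\chi$, $H(Y)=b\,\mathrm{tr}\,\varphi(Y)$ and $\bar H=\mathbb EH(Y)$.

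### 1. Tilting hardly changes the regularized determinant

For each large $M$, uniformly in $|\psi|^2\le3/2$,

$$\mathbb E\big[e^{|H(Y_\psi)-\bar H|};\ \|W\|\le M\big]\le C.\tag{C2}$$

To prove this, note that $\frac14\le1+V_\psi\le\frac52$. Hence $P=(1+V_\psi)^{-1/2}-1$ satisfies $\|P\|_2\le C$ and $|\mathrm{tr}\,P|\le\frac12\mathrm{tr}\,V_\psi+C\,\mathrm{tr}\,V_\psi^2\le C$. With $X=\varphi'(Y)^{T_2}$, Taylor's formula gives

$$H(Y_\psi)-H(Y)=b\,\mathrm{tr}\,X(PW+WP+PWP)+O(\|W\|^2).$$

By local invariance, $\mathbb E\,XW$, $\mathbb E\,WX$ and $\mathbb EX^2$ are scalar matrices. The scalars are bounded, because $\|X\|_2\le C\sqrt N$. The first two terms thus have bounded mean. The third is at most $\|XP\|_2\|WP\|_2$ in modulus, and $\mathbb E\|XP\|_2^2=\mathrm{tr}(P^2\,\mathbb EX^2)\le C$. It follows that $\mathbb EH(Y_\psi)=\bar H+O(1)$.

On the set $\|W\|\le M$, the map $G\mapsto H(Y_\psi)$ has Lipschitz constant $O(1)$. Extending it as in Lemma 1 changes its mean by $o(1)$, by (8). Gaussian concentration now gives (C2).

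### 2. Upper bounds

Let $Z(J)=\int_{|\psi|^2\in J}e^{-n\langle\psi,Y\psi\rangle}d\psi$, $J_0=[0,\hat\theta_+]$ and $J_1=[\hat\theta_+-1/n,\hat\theta_+]$. Lemma 2(i) and (C1) give

$$\mathbb EZ(J_0)\le n^Ce^{na(\hat\theta_-)},\qquad\mathbb EZ(J_1)\le n^Ce^{na(\hat\theta_+)}.$$

Let $\Omega$ be the event that $\|W\|\le M$ and $N_3^{-1}\mathrm{tr}\,\chi(Y)^{-1}\le\theta_c$. By (5), (8) and Lemma 1, $\mathbb P(\Omega^c)\le e^{-n}$ for large $M$ and $n$.

On $\Omega$, a Gaussian vector with covariance $(N_3\chi(Y))^{-1}$ has squared norm at most $\hat\theta_+-1/n$ with probability at least $1/C$, by Markov's inequality. Since $Y\le\chi(Y)$, this gives $Z(J_0)\ge e^{-H(Y)}/C$.

If in addition $y_1<0$, apply the same argument to the last $N-1$ coordinates in the eigenbasis. The first coordinate has weight at least one. The set of its values that bring $|\psi|^2$ into $J_1$ has volume at least $n^{-1/2}/C$. Hence $Z(J_1)\ge n^{-C}e^{-H(Y)}$ on $\Omega\cap\{y_1<0\}$, and

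$$f_{NPT}\le e^{-n}+n^C\,\mathbb E\big[Z(J_1)e^{H(Y)};\ \|W\|\le M\big].$$

Evaluate the last expectation by the tilt (7). The norm condition on the tilted Wishart matrix implies $\|W\|\le3M$, so (C2) applies. Also take expectations in the bound on $Z(J_0)$, using (C2) with $\psi=0$. The results are

$$e^{-\bar H}\le n^Ce^{na(\hat\theta_-)},\qquad f_{NPT}\le e^{-n}+n^Ce^{\bar H+na(\hat\theta_+)}.\tag{C3}$$

### 3. Lower bounds

Let $v=g/|g|$, with squared Schmidt coefficients $\lambda_i$. The singular values of a standard Gaussian $N_1\times N_2$ matrix lie within $C\sqrt{N_1}$ of $\sqrt{N_2}$ with probability at least $0.9$ [17]. Hence $\max_i|\lambda_i-1/N_1|\le C/\sqrt N$ with probability at least $3/4$. Call such $v$ typical.

For typical $v$ and $\theta\le3/2$, the entries of $t=\theta\lambda$ are eventually below $0.8$, and (6) can be written

$$L(t)=-\sum_i\operatorname{artanh}t_i+\frac12\sum_{k\ge1}\frac1k\Big(\sum_it_i^k\Big)^2.$$

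The power sums are smallest at the flat point. By Taylor's formula, the first sum differs from its flat value by at most $C\lambda_1\sum_i(\lambda_i-1/N_1)^2\le C/N$. Therefore

$$n\Lambda(\sqrt\theta\,v)\ge n\Lambda_{N_1}(\theta)-C.\tag{C4}$$

Write $Y(\theta)=Y_{\sqrt\theta v}$. Given $v$, the variable $\langle v,Y(\theta)v\rangle$ has variance $O(1/n)$ and mean $-\partial_\theta\Lambda(\sqrt\theta v)$. The convex functions $\theta\mapsto\Lambda(\sqrt\theta v)$ converge in probability to $\Lambda_m$ on $[0,2)$. At $\theta=3/2$ the mean thus tends to $-\Lambda_m'(3/2)\le-1/2$.

Since $|\sqrt{\hat\theta_-}\,v-\psi_{\theta_-(0)\mathbf f}|\to0$ in probability, (A9) applies to $Y(\hat\theta_-)$. Consequently, with probability at least $1/2$, the vector $v$ is typical, $\|W\|\le M$, and

$$y_1(Y)\ge\tfrac32\eta,\qquad y_1(Y(\hat\theta_-))\ge\tfrac32\eta,\qquad y_1(Y(\tfrac32))\le-\tfrac14.$$

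On this event $\theta\mapsto Y(\theta)$ is $C$-Lipschitz in $\|\cdot\|_2$ on $[0,3/2]$. This has three consequences.

1. By the Hoffman–Wielandt inequality, $Y(\theta)$ has at most $C$ eigenvalues below $\eta$.
2. For $\theta\in[\hat\theta_-,\hat\theta_-+1/n]$, it has none.
3. The set of $\theta\in[\hat\theta_-,3/2]$ with $y_1(Y(\theta))\in[-2/n,-1/n]$ has length at least $1/(Cn)$.

By (C2), the condition $H(Y(\theta))\ge\bar H-2\log n$ removes only $O(n^{-2})$ from the $d\theta\times\mathbb P$ measure of the sets in items 2 and 3. Both sets therefore keep measure at least $1/(Cn)$.

On the first set, $\det Y(\theta)^{-b}\le n^2e^{-\bar H}$. On the second, item 1 gives $\det(Y(\theta)+3/n)^{-b}\le n^Ce^{-\bar H}$. Apply (A6) with $x'=0$ and $x'=-3/n$ respectively. Using (C1), (C4) and the inequality $a\ge a(\hat\theta_+)$ on $[\hat\theta_-,3/2]$, one finds

$$e^{-\bar H}\ge n^{-C}e^{na(\hat\theta_-)},\qquad\mathbb P(y_1\le-1/n)\ge n^{-C}e^{\bar H+na(\hat\theta_+)}.\tag{C5}$$

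Equations (C3) and (C5) give $\bar H=-na(\hat\theta_-)+O(\log n)$. Since $\mathcal E\le1$, they then give the stated estimate of $f_{NPT}$.

Finally, $E_{LN}$ vanishes on PPT states and never exceeds $\log N$. It is at least $\log(1+1/(nN))$ when $y_1\le-1/n$ and $\mathrm{tr}\,W\le2N$, and the last condition fails only on a negligible event. The same estimate therefore holds for $\mathbb E\,E_{LN}$. ∎

## References

[1] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[2] A. Peres, Phys. Rev. Lett. **77**, 1413 (1996).

[3] G. Vidal and R. F. Werner, Phys. Rev. A **65**, 032314 (2002).

[4] U. T. Bhosale, S. Tomsovic and A. Lakshminarayan, *Entanglement between two subsystems, the Wigner semicircle and extreme value statistics*, arXiv:1202.2982.

[5] G. Aubrun, Random Matrices Theory Appl. **1**, 1250001 (2012), arXiv:1011.0275.

[6] T. Banica and I. Nechita, J. Theor. Probab. **26**, 855 (2013), arXiv:1105.2556.

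[7] M. Fukuda and P. Śniady, J. Math. Phys. **54**, 042202 (2013), arXiv:1211.1525.

[8] P. B. Slater and C. F. Dunkl, arXiv:1411.2561.

[9] A. Lakshminarayan and K. Życzkowski, arXiv:2604.12267.

[10] A. Guionnet and J. Husson, Ann. Probab. **48**, 1436 (2020).

[11] N. A. Cook, R. Ducatez and A. Guionnet, arXiv:2302.14823.

[12] R. Ducatez, A. Guionnet and J. Husson, arXiv:2403.05413.

[13] A. Guionnet, J. Husson and J. Reker, arXiv:2512.15953 and arXiv:2610.25353.

[14] K. Życzkowski and H.-J. Sommers, J. Phys. A **34**, 7111 (2001).

[15] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **120**, 1 (2001); G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010), Sec. 2.6.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

[17] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sec. 4.6.
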